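# On the Sample Complexity of Competing with Randomized Ensembles under Adversarial Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under test-time attacks, a randomized ensemble of hypotheses can be far more accurate than each of its members. Known sample bounds for competing with the best such ensemble grow with the number of perturbations or with a dual dimension of the class. We show that neither dependence is needed. For every class of VC dimension $d$ and arbitrary perturbation sets, we learn from $O(n)$ examples a deterministic classifier whose adversarial risk is, with probability $1-\delta$, at most
$$L^*+O\Big(\sqrt{L^*\,\tfrac{d+\log(1/\delta)}{n}}+\tfrac{d+\log(1/\delta)}{n}\Big),$$
where $L^*$ is the adversarial risk of the best randomized ensemble. This matches the optimal rate without an adversary. For finite perturbation sets, the learner runs in polynomial time given an ordinary, non-robust weighted ERM oracle. The analysis extends to any family of probabilistic classifiers through its standard Rademacher complexity. Finally, we show that with many labels, standard learnability alone gives no such guarantee.

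## 1 Introduction

Adversarially robust classification is a game between a defender, who picks a classifier, and an attacker, who perturbs each test input. The defender can gain a great deal by drawing a hypothesis at random for each prediction [11, 19]. Feige, Mansour and Schapire [10] therefore measure a learner against the best *mixture* of a class $\mathcal H$. When every input has at most $k$ perturbations, they obtain excess risk $\varepsilon$ from $O(\varepsilon^{-4}\log(|\mathcal H|/\delta))$ examples. Attias, Kontorovich and Mansour [4] extend this to classes of VC dimension $d$, with $\tilde O(kd/\varepsilon^2)$ examples. Their bound says nothing about infinite perturbation sets such as norm balls.

A second line of work allows arbitrary perturbation sets, but measures the learner against the best *single* hypothesis. Montasser, Hanneke and Srebro [18] show that $\tilde O(dd^*/\varepsilon^2)$ examples suffice, where the dual VC dimension $d^*$ can be exponential in $d$. Montasser [17] recently removed $d^*$ by bagging robust empirical risk minimizers. Hanneke and Shaeiri [12] then showed that the optimal rates for this benchmark are those of ordinary PAC learning.

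How many examples are needed for the mixture benchmark? The guarantees of [12, 17] do not answer this question, because every single hypothesis may have risk $1/2$ while a mixture has risk near $0$ (Example 1). One can sparsify the best mixture and apply them to a class of votes, which costs $\tilde O(d\min\{d^*,\log k\}/\varepsilon^4)$ examples. One can also treat mixtures as real-valued functions and apply the results of Attias and Hanneke [3], which involve a dual fat-shattering dimension. We settle the question through the following contributions.

- **From samples to probabilistic classifiers.** For any bounded convex loss and any perturbation sets, we bound the excess adversarial risk of an averaged predictor by the *non-adversarial* Rademacher complexity of the benchmark class. This is done in Section 3.

- **From probabilistic classifiers to optimal deterministic ones.** For two labels, thresholding this predictor gives the bound in the abstract. Thus *the worst-case sample complexity of competing with the best mixture is $\Theta((d+\log(1/\delta))/\varepsilon^2)$, whatever $k$ and $d^*$ are.* For finite $k$, a non-robust weighted ERM oracle suffices. With that oracle, Ahmadi et al. [2] obtained a deterministic vote with twice the risk of the best single hypothesis plus $\varepsilon$, from $\tilde O(d\log^2k/\varepsilon^4)$ examples. These results are in Section 4.

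- **Learnable classes for which robustness is not free.** We construct multiclass problems of DS dimension at most one whose robust sample complexity is arbitrarily large. Hence the Rademacher assumption cannot be replaced by standard learnability. This is shown in Section 5.

The proofs build on several known ideas. The leave-one-out analysis of bagging, in which the attacks are fixed before the subsample is drawn, comes from the work on the single-hypothesis benchmark [17, 12]. We claim no new rate for that benchmark. Here we run the analysis over probabilistic classifiers and for a trimmed loss. The passage to high probability is the forward and backward martingale argument of Aden-Ali et al. [1], used for agnostic learning in [9]. Our rounding step is a trimmed form of the threshold theorem of Gnecco Heredia et al. [11]. Without an adversary, the bound in the abstract is due to Mathiasen, Qian and Zhivotovskiy [16], whose learner also ends by averaging and thresholding.

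**Notation.** We write $[m]=\{1,\dots,m\}$ and $(a)_+=\max\{a,0\}$. The variables $\sigma_1,\sigma_2,\dots$ are independent uniform signs. The sample $S$ with its $i$th example removed is $S^{-i}$. Constants in $O(\cdot)$ are universal.

## 2 Preliminaries

### 2.1 Adversarial Risk

Let $\mathcal X$ be an input space, $\mathcal Y$ a label space and $D$ a distribution on $\mathcal X\times\mathcal Y$. A predictor is a map $f:\mathcal X\to\mathcal A$, where $\mathcal A$ is a convex set. The loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$ is convex in its first argument. Each input $x$ has a nonempty perturbation set $U(x)\subseteq\mathcal X$. For an example $\xi=(x,y)$, define
$$\ell_U(f,\xi)=\sup_{z\in U(x)}\ell(f(z),y),\qquad \mathcal R(f)=\mathbb E_{\xi\sim D}\,\ell_U(f,\xi).$$

Our main case is binary classification, with $\mathcal Y=\{0,1\}$, $\mathcal A=[0,1]$ and $\ell(a,y)=|a-y|$. A predictor is then a *probabilistic classifier*, which outputs $1$ at $z$ with probability $f(z)$. If $f$ takes values in $\{0,1\}$, it is *deterministic*, and $\mathcal R(f)$ is the probability that some perturbation is misclassified.

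### 2.2 Threat Model

The learner knows $U$ and receives clean i.i.d. examples from $D$. The attacker knows the learned predictor, the test input and its label. It does not see the coins that a probabilistic classifier tosses at prediction time. Against a deterministic classifier it therefore has complete information.

Given a benchmark class $\mathcal F$ of predictors, the learner's goal is to approach
$$L^*=\inf_{f\in\mathcal F}\mathcal R(f).$$

### 2.3 Families of Probabilistic Classifiers

We measure $\mathcal F$ by its worst-case, unnormalized Rademacher complexity
$$\psi(s)=\sup_{(z_1,y_1),\dots,(z_s,y_s)}\ \mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^s\sigma_i\,\ell(f(z_i),y_i),\qquad \psi(0)=0 .$$
This quantity does not involve $U$, and it is nondecreasing in $s$ by Jensen's inequality. In the binary case $\ell(a,y)=y+(1-2y)a$, so $\ell(f(z_i),y_i)$ can be replaced by $f(z_i)$. We say that $\mathcal F$ has *complexity $\Gamma$* if $\psi(s)\le\sqrt{\Gamma s}$ for all $s$.

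A *randomized ensemble*, or mixture, of $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ is a function $f_\mu(z)=\mathbb P_{h\sim\mu}(h(z)=1)$. On any $s$ points, the values of $f_\mu$ form a convex combination of label vectors of $\mathcal H$. So the class of all mixtures has the same $\psi$ as $\mathcal H$. Dudley's chaining bound and Haussler's packing bound [13] give $\psi(s)=O(\sqrt{ds})$, that is, $\Gamma=O(d)$.

For *input-noise injection*, $f(z)=\mathbb P_\eta(h(z+\eta)=1)$ with $h\in\mathcal H$ and a fixed noise law. Moving the expectation over $\eta$ outside the supremum again gives $\Gamma=O(d)$.

**Remark 1 (Measurability).** As in [18], we assume that the functions we integrate are measurable. This is automatic when $\mathcal X$ and $\mathcal Y$ are countable.

The next example adapts a construction of [18]. It shows that the two benchmarks differ, and that minimizing the empirical adversarial risk over mixtures can fail.

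**Example 1.** Let $m$ be even, and let $D$ be uniform on $(x_1,y_1),\dots,(x_m,y_m)$. For each $A\subset[m]$ of size $m/2$ and each $i\in A$, create a new point $z_{A,i}$. Put $U(x_i)=\{x_i\}\cup\{z_{A,i}:A\ni i\}$. Let $h_A$ give the label $y_i$ to all of $U(x_i)$, except that it errs at $z_{A,i}$ for $i\in A$.

The error sets are disjoint, so $\mathcal H=\{h_A\}$ has VC dimension one. Every $h_A$ has risk $1/2$, while the uniform mixture has risk $1/|\mathcal H|$. On any sample of size at most $m/2$, some $h_A$ has empirical adversarial risk zero.

## 3 From Samples to Probabilistic Classifiers

In this section we construct a predictor whose adversarial risk is controlled by $\psi$. To obtain the sharp dependence on $L^*$ later, we work with a risk that ignores small losses.

**Definition 1 (Trimmed risk).** For $\lambda\ge0$, let $\mathcal R^\lambda(f)=\mathbb E_{\xi\sim D}\,(\ell_U(f,\xi)-\lambda)_+$.

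The map $f\mapsto\mathcal R^\lambda(f)$ is convex, and $\mathcal R(f)\le\mathcal R^\lambda(f)+\lambda$.

**The learner.** For each finite multiset $T$ of examples, fix $f_T\in\mathcal F$ with
$$\sum_{\xi\in T}\ell_U(f_T,\xi)\le\inf_{f\in\mathcal F}\sum_{\xi\in T}\ell_U(f,\xi)+\tfrac12.\tag{1}$$
For a sample $S=(\xi_1,\dots,\xi_j)$ and $I\subseteq[j]$, write $f_I$ for the predictor attached to the multiset $(\xi_i)_{i\in I}$. Let
$$G(S)=2^{-j}\sum_{I\subseteq[j]}f_I .$$
This average does not depend on the order of $S$. Given $2n$ examples, the learner outputs
$$\hat f=\frac1n\sum_{j=n}^{2n-1}G(\xi_1,\dots,\xi_j).\tag{2}$$
The parameter $\lambda$ appears only in the analysis, through
$$\Psi(\lambda)=\max_{0\le s\le 2n}\big(2\psi(s)-\lambda s\big).$$
If $\mathcal F$ has complexity $\Gamma$, then $\Psi(\lambda)\le\Gamma/\lambda$.

We start with a leave-one-out inequality that holds for every sample.

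**Lemma 1.** *For every $S=(\xi_1,\dots,\xi_j)$ with $j\le2n$, every $f^*\in\mathcal F$ and every $\lambda\ge0$,*
$$\sum_{i=1}^j\big(\ell_U(G(S^{-i}),\xi_i)-\lambda\big)_+\le\sum_{i=1}^j\ell_U(f^*,\xi_i)+1+\Psi(\lambda).$$

*Proof.* Write $\xi_i=(x_i,y_i)$ and $q_i=\ell_U(G(S^{-i}),\xi_i)$, and let $A=\{i:q_i>\lambda\}$. Fix $\eta>0$. For $i\in A$, choose $z_i\in U(x_i)$ at which the loss of $G(S^{-i})$ is at least $q_i-\eta$. Put $e_i(f)=\ell(f(z_i),y_i)$.

Now draw $I\subseteq[j]$ uniformly. The set $A$ and the points $z_i$ do not depend on $I$. Since $G(S^{-i})=\mathbb E[f_I\mid i\notin I]$, convexity gives
$$q_i-\eta\le 2\,\mathbb E\big[\mathbf 1\{i\notin I\}\,e_i(f_I)\big].$$
Let $\sigma_i=1$ if $i\notin I$ and $\sigma_i=-1$ otherwise. Then $\mathbf 1\{i\notin I\}=\mathbf 1\{i\in I\}+\sigma_i$. Summing over $A$,
$$\sum_{i\in A}q_i\le j\eta+2\,\mathbb E\sum_{i\in A\cap I}e_i(f_I)+2\,\mathbb E\sum_{i\in A}\sigma_ie_i(f_I).$$
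The last term is at most $2\psi(|A|)$. For the middle term, use $0\le e_i(f)\le\ell_U(f,\xi_i)$ and then (1):
$$2\,\mathbb E\sum_{i\in A\cap I}e_i(f_I)\le2\,\mathbb E\sum_{i\in I}\ell_U(f_I,\xi_i)\le2\,\mathbb E\sum_{i\in I}\ell_U(f^*,\xi_i)+1=\sum_{i=1}^j\ell_U(f^*,\xi_i)+1 .$$
Subtract $\lambda|A|$ from both sides and let $\eta\to0$. ∎

The sets $U(x_i)$ enter this proof through only one point each, so their size plays no role. The following theorem turns the lemma into a bound on the population risk.

**Theorem 2.** *Let $0<\lambda\le1/4$ and $u\ge1$. With probability at least $1-3e^{-u}$,*
$$\mathcal R^\lambda(\hat f)\le(1+5\lambda)L^*+\frac{2\Psi(\lambda)+5u/\lambda}{n}.$$

*Proof.* We use the following standard bounds, proved in Appendix A. Let $V_t\in[0,1]$ be an adapted sequence with conditional means $m_t$. Then each of the inequalities
$$\sum_tV_t\le(1+\lambda)\sum_tm_t+\frac u\lambda,\qquad(1-\lambda)\sum_tm_t\le\sum_tV_t+\frac u\lambda\tag{3}$$
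holds with probability at least $1-e^{-u}$.

Fix $f^*\in\mathcal F$. Below, $j$ ranges over $n+1,\dots,2n$. Put
$$g_j=G(\xi_1,\dots,\xi_{j-1}),\qquad X_j=(\ell_U(g_j,\xi_j)-\lambda)_+ .$$

*Forward in time.* We have $\mathbb E[X_j\mid\xi_1,\dots,\xi_{j-1}]=\mathcal R^\lambda(g_j)$. By convexity and (3),
$$(1-\lambda)\,n\,\mathcal R^\lambda(\hat f)\le\sum_jX_j+\frac u\lambda.\tag{4}$$

*Backward in time.* Let $\mathcal G_j$ be generated by the multiset $\{\xi_1,\dots,\xi_j\}$ and by $\xi_{j+1},\dots,\xi_{2n}$. These $\sigma$-algebras increase as $j$ decreases. Because $G$ is symmetric, $X_j$ is $\mathcal G_{j-1}$-measurable. Given $\mathcal G_j$, the example $\xi_j$ is a uniform element of the multiset. Lemma 1 therefore gives
$$\beta_j:=\mathbb E[X_j\mid\mathcal G_j]\le\frac1j\Big(\sum_{i\le j}\ell_U(f^*,\xi_i)+1+\Psi(\lambda)\Big).$$
Applying (3) to $X_{2n},X_{2n-1},\dots,X_{n+1}$,
$$\sum_jX_j\le(1+\lambda)\sum_j\beta_j+\frac u\lambda.\tag{5}$$

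*The benchmark.* For $i\le 2n$ let $w_i=\sum_{j=\max\{i,n+1\}}^{2n}1/j$. Then $0\le w_i\le\sum_j1/j\le1$ and $\sum_iw_i=n$. Applying (3) to the independent variables $w_i\ell_U(f^*,\xi_i)$,
$$\sum_j\beta_j\le\sum_iw_i\ell_U(f^*,\xi_i)+1+\Psi(\lambda)\le(1+\lambda)\,n\,\mathcal R(f^*)+\frac u\lambda+1+\Psi(\lambda).\tag{6}$$

With probability at least $1-3e^{-u}$, all of (4), (5) and (6) hold. In that case
$$\mathcal R^\lambda(\hat f)\le\frac{(1+\lambda)^2}{1-\lambda}\mathcal R(f^*)+\frac{(1+\lambda)(1+\Psi(\lambda))+(3+\lambda)u/\lambda}{(1-\lambda)n}.$$
Since $\lambda\le1/4$ and $u/\lambda\ge4$, this implies the stated bound with $\mathcal R(f^*)$ in place of $L^*$. The predictor $\hat f$ does not depend on $f^*$. Letting $\mathcal R(f^*)$ decrease to $L^*$, the theorem follows by continuity of probability. ∎

A first consequence is that the classical Rademacher bound survives every test-time adversary.

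**Corollary 3.** *For every $\mathcal F$, $U$ and $D$, with probability at least $1-\delta$,*
$$\mathcal R(\hat f)\le L^*+\frac{4\psi(2n)}n+11\sqrt{\frac{\ln(3/\delta)}n}.$$

*Proof.* Take $u=\ln(3/\delta)$ and $\lambda=\sqrt{u/n}$. If $\lambda>1/4$, the bound is trivial. Otherwise combine Theorem 2 with $\mathcal R\le\mathcal R^\lambda+\lambda$, $L^*\le1$ and $\Psi(\lambda)\le2\psi(2n)$. ∎

**Remark 2 (Regression).** Corollary 3 covers regression on $[0,1]$ with the absolute or squared loss. There $\psi$ is controlled by the fat-shattering dimension of $\mathcal F$ alone, so the dual dimension used in [3] is not needed.

## 4 From Trimmed Risk to Deterministic Classifiers

In this section the labels are binary. Section 4.1 rounds $\hat f$ to a deterministic classifier and proves the main theorem. Section 4.2 applies it to specific families.

### 4.1 Rounding at a Validated Threshold

For $f:\mathcal X\to[0,1]$ and $\theta\in\Theta=\{0,\frac1n,\dots,1\}$, let $h^f_\theta(z)=\mathbf 1\{f(z)>\theta\}$. Gnecco Heredia et al. [11] show that a threshold drawn uniformly from $[0,1]$ has expected adversarial risk at most $\mathcal R(f)$. Avoiding the two ends of the interval lets us replace $\mathcal R$ by the trimmed risk.

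**Lemma 4.** *For every $f$ and every $t\in[1/n,1/10]$,*
$$\min_{\theta\in\Theta}\mathcal R(h^f_\theta)\le(1+10t)\,\mathcal R^t(f).$$

*Proof.* Let $\Theta'=\Theta\cap[t+\frac1n,\,1-t-\frac1n]$. Then $|\Theta'|\ge n(1-2t)-3\ge n(1-5t)$. Fix $\xi=(x,y)$ and put $q=\ell_U(f,\xi)$. Suppose that $\theta\in\Theta'$ and that $h^f_\theta$ errs somewhere on $U(x)$.

- If $y=0$, then $\theta<q$, so $[\theta-\frac1n,\theta]\subseteq[t,q]$.
- If $y=1$, then $\theta\ge1-q$, so $[\theta,\theta+\frac1n]\subseteq[1-q,1-t]$.

These intervals have disjoint interiors for distinct $\theta$. Hence at most $n(q-t)_+$ thresholds in $\Theta'$ err on $\xi$. Taking expectations, the average of $\mathcal R(h^f_\theta)$ over $\Theta'$ is at most $\mathcal R^t(f)/(1-5t)\le(1+10t)\mathcal R^t(f)$. ∎

We choose the threshold on fresh data. A union bound over $\Theta$ would cost a logarithm. The next lemma avoids this because the error events are nested.

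**Lemma 5.** *Fix $f$, $0<\lambda\le1/4$ and $u>0$. Let $\hat\theta\in\Theta$ minimize the empirical adversarial risk of $h^f_\theta$ on $n$ fresh examples. With probability at least $1-3e^{-u}$,*
$$\mathcal R(h^f_{\hat\theta})\le(1+3\lambda)\min_{\theta\in\Theta}\mathcal R(h^f_\theta)+\frac{4u}{\lambda n}.$$

The proof is in Appendix A.

The final learner receives $3n$ examples. It computes $\hat f$ from the first $2n$, chooses $\hat\theta$ on the rest, and outputs $\hat h=h^{\hat f}_{\hat\theta}$. It needs no knowledge of $L^*$, $\Gamma$ or $\delta$.

**Theorem 6.** *Let $\mathcal F$ be a family of binary probabilistic classifiers of complexity $\Gamma$. Let $\delta\in(0,1)$ and $\Delta=(\Gamma+\ln(6/\delta))/n$. For every $U$ and $D$, with probability at least $1-\delta$, the deterministic classifier $\hat h$ satisfies*
$$\mathcal R(\hat h)\le L^*+46\sqrt{L^*\Delta}+170\,\Delta .$$

*Proof.* Since $\Delta\ge1/n$, the claim is trivial for $n<10$. Otherwise take $u=\ln(6/\delta)$ and $\lambda=\min\{1/10,\sqrt{\Delta/L^*}\}$, with $\lambda=1/10$ if $L^*=0$. Then $\lambda\ge1/n$.

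Theorem 2 gives $\mathcal R^\lambda(\hat f)\le(1+5\lambda)L^*+5\Delta/\lambda$. Apply Lemma 4 with $t=\lambda$, and Lemma 5 conditionally on $\hat f$. With probability at least $1-6e^{-u}=1-\delta$,
$$\mathcal R(\hat h)\le(1+3\lambda)(1+10\lambda)\Big[(1+5\lambda)L^*+\frac{5\Delta}\lambda\Big]+\frac{4\Delta}\lambda\le L^*+29\lambda L^*+\frac{17\Delta}\lambda .$$
Finally, $\lambda L^*\le\sqrt{L^*\Delta}$ and $\Delta/\lambda\le\sqrt{L^*\Delta}+10\Delta$. ∎

### 4.2 Applications: Randomized Ensembles, ERM Oracles and Margins

**Randomized ensembles.** Mixtures of a VC class have complexity $O(d)$, which gives the result announced in the introduction.

**Corollary 7.** *Let $\mathcal H$ have VC dimension $d\ge1$, let $U$ be arbitrary, and let $L^*=\inf_\mu\mathcal R(f_\mu)$. With probability at least $1-\delta$,*
$$\mathcal R(\hat h)\le L^*+O\Big(\sqrt{L^*\,\frac{d+\log(1/\delta)}n}+\frac{d+\log(1/\delta)}n\Big).\tag{7}$$
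*The same holds when the benchmark is the best noise-injection classifier built from $\mathcal H$ with a fixed noise law.*

**Remark 3 (Optimality).** When $U(x)=\{x\}$, the risk is linear in $\mu$ and the problem is ordinary agnostic learning. Excess risk $\varepsilon$ then requires $\Omega((d+\log(1/\delta))/\varepsilon^2)$ examples for small $\varepsilon$ and $\delta$ [20, Theorem 6.8]. Moreover, for $d\ge2$, $0<L\le1/4$ and $n$ at least a constant times $d/L$, every learner has expected excess risk $\Omega(\sqrt{Ld/n})$ on some distribution with $L^*=L$ [8, Theorem 14.5]. So in the worst case over $U$, both the sample complexity and the dependence on $L^*$ are optimal.

**Non-robust ERM oracles.** The average in (2) has exponentially many terms, but it is easy to sample from. Also, (1) is a convex problem when $\mathcal F$ is the class of mixtures. A *weighted ERM oracle* returns an $h\in\mathcal H$ of least weighted error on a finite list of labeled points.

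**Corollary 8.** *Suppose each $U(x)$ is given as a list of at most $k$ points. There is a randomized learner that satisfies (7), makes $\mathrm{poly}(n,\log k,\log(1/\delta))$ calls to a weighted ERM oracle, and uses $\mathrm{poly}(n,k,\log(1/\delta))$ further time. It outputs a deterministic vote $\mathbf 1\{\frac1N\sum_{r\le N}h_r>\theta\}$ of $N=O(n\log(kn/\delta))$ members of $\mathcal H$.*

*Proof.* We solve (1) by the method of [10]. Given $m\le2n$ examples, run one copy of exponential weights on each $U(x_i)$. In each round, give the oracle all the weighted perturbations, and reward those that its answer misclassifies. In every round, the weighted error of the answer is at most $\inf_\mu\sum_i\ell_U(f_\mu,\xi_i)$.

After $T$ rounds, each copy has average regret at most $\sqrt{\ln k/(2T)}$ [6, Theorem 2.2]. So the uniform mixture of the answers satisfies (1) once $T\ge\max\{1,2m^2\ln k\}$. Averaging this mixture over all orderings of the examples makes it symmetric, and preserves (1) by convexity.

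With this choice, $\hat f$ is a mixture of $\mathcal H$. To draw from it, pick $j$, $I$, an ordering and a round at random. Let $f_N$ be the average of $N=\lceil200n\ln(kn/\delta)\rceil$ independent draws.

Assume $n\ge10$ and take $\lambda=\min\{1/20,\sqrt{\Delta/L^*}\}$, so that $\lambda^2\ge1/(400n)$. For a fixed $\xi$, Hoeffding's inequality and a union bound over its perturbations give
$$\mathbb P\big(\ell_U(f_N,\xi)>\ell_U(\hat f,\xi)+\lambda\big)\le ke^{-2N\lambda^2}\le\delta/n .$$
By Markov's inequality, with probability at least $1-\delta$ such examples have $D$-measure at most $1/n$. In that case $\mathcal R^{2\lambda}(f_N)\le\mathcal R^\lambda(\hat f)+1/n$. Now repeat the proof of Theorem 6, applying Lemmas 4 and 5 to $f_N$ with $t=2\lambda$, and rescale $\delta$. ∎

**Margin classes.** Let $\mathcal G$ be a class of real-valued scores, such as norm-bounded networks on a bounded domain. Suppose that $\mathbb E\sup_g\sum_{i\le s}\sigma_ig(z_i)\le\sqrt{\Gamma_0s}$ for all $s$ and all points. Let $f_g$ be $\frac12+\frac g{2\gamma}$ clipped to $[0,1]$. By the contraction lemma [20, Lemma 26.9], these classifiers have complexity $\Gamma_0/(4\gamma^2)$. Also,
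$$\mathcal R(f_g)\le\mathbb P\big(\exists z\in U(x):(2y-1)g(z)<\gamma\big).$$
Theorem 6 therefore competes with the best adversarial margin error. It uses only the standard Rademacher complexity of $\mathcal G$, whereas uniform convergence requires the adversarial one [21].

**Remark 4 (More than two labels).** With three labels, every deterministic classifier can be strictly worse than a mixture [14, 11]. Probabilistic outputs still achieve the rate of Theorem 6.

Let $\mathcal A$ be the simplex over a finite $\mathcal Y$, and let $\ell(p,y)=1-p_y$. Mixtures then have complexity $O(d_G)$, where the graph dimension $d_G$ is the VC dimension of the loss class of $\mathcal H$. Put
$$a_y=\min\Big\{1,\frac{(p_y-\lambda)_+}{1-2\lambda}\Big\}.$$
Then $\sum_ya_y\le1$. This is clear if at most one term is positive, and otherwise the numerators sum to at most $1-2\lambda$. Any distribution $p'\ge a$ satisfies $1-p'_y\le(1-p_y-\lambda)_+/(1-2\lambda)$.

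Applying this map to $\hat f$ gives risk at most $\mathcal R^\lambda(\hat f)/(1-2\lambda)$. Given any upper bound $\tau\ge L^*$, Theorem 2 with $\lambda=\min\{1/4,\sqrt{\Delta/\tau}\}$ yields excess risk $O(\sqrt{\tau\Delta}+\Delta)$.

## 5 Learnable Classes for Which Robustness Is Not Free

For binary classes, small Rademacher complexity is equivalent to learnability. With many labels, learnability is the weaker condition, and we now show that it does not suffice.

A *pseudo-cube* of dimension $m$ is a finite nonempty set $V\subseteq\Sigma^m$ such that, for every $v\in V$ and $i\in[m]$, some element of $V$ differs from $v$ exactly at coordinate $i$. The *DS dimension* of a class is the largest $m$ for which its restriction to some $m$ points contains a pseudo-cube [7]. We use two results of Brukhim et al. [5].

1. The standard sample complexity of a class is bounded in terms of its DS dimension, $\varepsilon$ and $\delta$ alone.
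2. For every $m$ there is a pseudo-cube of dimension $m$ and Natarajan dimension one. That is, no projection of it to two coordinates contains a product of two 2-element sets.

**Theorem 9.** *For every $n$ there are a finite class $\mathcal H$ of DS dimension at most one and perturbation sets $U$ with the following property. For every learner that uses $n$ examples, even one with probabilistic outputs, there is a distribution on which some $h\in\mathcal H$ has adversarial risk zero and the learner has expected adversarial risk at least $1/16$.*

*Proof.* Take $m=2n$ and a pseudo-cube $V\subseteq\Sigma^m$ of Natarajan dimension one, with $\Sigma$ finite. For $v\in V$ and $i\in[m]$, let $B(v,i)$ be the set of values at coordinate $i$ among the elements of $V$ that agree with $v$ elsewhere. Then $|B(v,i)|\ge2$.

A coloring $\chi:\Sigma\to\{0,1\}$ splits $B=B(v,i)$ into parts $B_0$ and $B_1$. For a uniformly random $\chi$,
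$$\mathbb E\,\frac{\min\{|B_0|,|B_1|\}}{|B|}\ge\mathbb E\,\frac{|B_0||B_1|}{|B|^2}=\frac{|B|-1}{4|B|}\ge\frac18 .$$
Fix $\chi$ for which the average of $\min\{|B_0|,|B_1|\}/|B|$ over $(v,i)$ is at least $1/8$.

*Construction.* The inputs are the pairs $(i,T)$, where $i\in[m]$ and $T\subseteq\Sigma$ is either a singleton or a pair of differently colored symbols. Let $U(i,T)$ consist of the inputs $(i,T')$ with $T'\supseteq T$. For $v\in V$, define
$$h_v(i,T)=\begin{cases}\chi(v_i)&\text{if }v_i\in T,\\ \star_v&\text{otherwise,}\end{cases}$$
where $\star_v$ is a label used only by $h_v$.

*DS dimension.* Projections of pseudo-cubes are pseudo-cubes, so it suffices to exclude one on two inputs $(i,T)$ and $(j,T')$. In a two-dimensional pseudo-cube, every label that occurs at a coordinate occurs there in two distinct patterns. Hence no $\star_v$ occurs, and the pseudo-cube must be $\{0,1\}^2$. If $i=j$, this is impossible because both labels equal $\chi(v_i)$. If $i\ne j$, then $T$ and $T'$ are pairs and the projection of $V$ to $(i,j)$ contains $T\times T'$, a contradiction.

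*Lower bound.* Let $D_v$ be uniform on the $m$ examples $((i,\{v_i\}),\chi(v_i))$. Under $D_v$, the hypothesis $h_v$ has adversarial risk zero. Draw $v$ uniformly from $V$. The index $i$ of the test example is absent from the training sample with probability $(1-1/m)^n\ge1/2$, independently of $(v,i)$.

Condition on this event, on all the indices, on the coordinates of $v$ other than $i$, and on the learner's training randomness. The learned predictor is then fixed, and $v_i$ is uniform on $B=B(v,i)$.

For $a\in B_0$ and $b\in B_1$, the inputs $(i,\{a\})$ and $(i,\{b\})$ have different labels and share the perturbation $(i,\{a,b\})$. Their adversarial losses therefore sum to at least one. Matching the smaller of $B_0,B_1$ into the larger shows that the conditional expected loss is at least $\min\{|B_0|,|B_1|\}/|B|$.

The expected risk averaged over $v$ is thus at least $\frac12\cdot\frac18$, and some $D_v$ attains this bound. ∎

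## 6 Conclusion and Future Work

In binary classification, competing with the best randomized ensemble under arbitrary test-time perturbations takes no more examples than ordinary agnostic learning, up to a constant factor. A deterministic classifier attains the optimal rate, including its dependence on the optimal risk. The analysis requires only a convex loss and a standard Rademacher bound, and Theorem 9 shows that learnability cannot replace the latter.

Two questions remain open.

**The multiclass dimension.** Graph dimension bounds the robust sample complexity uniformly over perturbation sets (Remark 4), while DS dimension does not (Theorem 9). We do not know which parameter characterizes it.

**Computation with infinite perturbation sets.** Corollary 8 enumerates $U(x)$. For norm balls, solving (1) and validating the threshold both involve attacking an ensemble. It would be useful to identify classes for which these steps can be done efficiently.

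## Appendix A: Proofs of the Concentration Bounds

### A.1 The inequalities in (3)

For $|a|\le1$ and $V_t\in[0,1]$, convexity of the exponential gives
$$\mathbb E[e^{aV_t}\mid\text{past}]\le1+(e^a-1)m_t\le e^{(a+a^2)m_t}.$$
Hence $\exp\big(a\sum_tV_t-(a+a^2)\sum_tm_t\big)$ has expectation at most one. Markov's inequality with $a=\lambda$ and with $a=-\lambda$ gives the two bounds. ∎

### A.2 Proof of Lemma 5

Let $a=u/(\lambda n)$, and let $\hat D$ be the empirical distribution of the fresh sample. Consider a finite chain of events $E_1\supseteq E_2\supseteq\cdots$. We claim that, with probability at least $1-e^{-u}$,
$$\hat D(E_r)\ge(1-\lambda)\big(D(E_r)-a\big)\quad\text{for all }r.\tag{8}$$

The argument uses the classical reverse-martingale structure of empirical distribution functions [15]. Write $p_r=D(E_r)$ and $N_r=n\hat D(E_r)$. Discard the events with $p_r\le a$, for which (8) is trivial. Given $N_1,\dots,N_r$, the count $N_{r+1}$ is binomial with parameters $N_r$ and $p_{r+1}/p_r$. Therefore
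$$M_r=(1-a/p_r)^{N_r}$$
is a nonnegative martingale with mean $(1-a)^n\le e^{-an}$. By Doob's maximal inequality, with probability at least $1-e^{-u}$ we have $M_r\le e^{u-an}$ for all $r$. On this event,
$$(1-\lambda)an=an-u\le N_r\ln\frac{p_r}{p_r-a}\le\frac{N_r\,a}{p_r-a},$$
which proves (8).

The adversarial error event of $h^f_\theta$ is the disjoint union of
$$\{y=0,\ \exists z\in U(x):f(z)>\theta\}\quad\text{and}\quad\{y=1,\ \exists z\in U(x):f(z)\le\theta\}.$$
As $\theta$ varies, each of these two families is a chain. Apply (8) to both. Also apply the first inequality of (3) to the errors of $h^f_{\theta^*}$, where $\theta^*$ minimizes the true risk over $\Theta$.

Write $\hat{\mathcal R}$ for the empirical adversarial risk. With probability at least $1-3e^{-u}$,
$$\mathcal R(h^f_{\hat\theta})\le\frac{\hat{\mathcal R}(h^f_{\hat\theta})}{1-\lambda}+2a\le\frac{\hat{\mathcal R}(h^f_{\theta^*})}{1-\lambda}+2a\le\frac{(1+\lambda)\mathcal R(h^f_{\theta^*})+a}{1-\lambda}+2a .$$
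For $\lambda\le1/4$, the right side is at most $(1+3\lambda)\mathcal R(h^f_{\theta^*})+4a$. ∎
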